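\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\ii}{\mathrm i}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title[Eigenvectors of sample covariance matrices]{Eigenvectors of Sample Covariance Matrices: global fluctuations by exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15B52; 60F05}

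\begin{document}

\begin{abstract}
We give a short proof of Bouferroum's universality theorem for the process of partial sums of $|u_{ij}|^2-1/n$ over $i\le ns$, $j\le nt$, where $(u_{ij})$ is an eigenmatrix of a sample covariance matrix with limiting aspect ratio $y$. The entries are i.i.d.\ and standardized, with bounded moments and a convergent fourth moment; in the complex case we assume $\E v_{11}^2\to0$. Exchangeability of the rows reduces the theorem to a law of large numbers, which follows from a computation on two rows. We obtain an explicit covariance, and convergence of the finite-dimensional marginals instead of uniqueness of their possible limit. The result covers the whole unit square when $y\le1$, and the region $t>1-1/y$ when $y>1$. Examples show that the original statement needs both this restriction and the condition on $\E v_{11}^2$.

\medskip
\noindent\textsc{Keywords and phrases.} Sample covariance matrices; Eigenvectors; Brownian bridge; Exchangeability; Sampling without replacement.
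\end{abstract}

\maketitle

\section{Introduction}

The eigenvectors of a Wishart matrix can be chosen to form a Haar distributed matrix. Silverstein \cite{Sil} proposed to measure how much of this survives for non-Gaussian entries by studying partial sums of squared coordinates. We are concerned here with a two-parameter version of his question.

Let $V=(v_{ij})$ be an $n\times m$ matrix with i.i.d.\ centered entries of variance one, where $n/m\to y\in(0,\infty)$, and let $X=VV^*/m$. The empirical spectral law of $X$ approaches the Marchenko--Pastur law
\[
\mu(dx)=t_0\,\delta_0(dx)+\frac{\sqrt{(y_+-x)(x-y_-)}}{2\pi yx}\,\one_{[y_-,y_+]}(x)\,dx,
\]
where $y_\pm=(1\pm\sqrt y)^2$ and $t_0=(1-1/y)_+$. Write $X=U\diag(\lambda_1,\dots,\lambda_n)U^*$ with $\lambda_1\le\dots\le\lambda_n$, where $U=(u_{ij})$ is orthogonal in the real case ($\beta=1$) and unitary in the complex case ($\beta=2$). Set
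\[
B^n_{s,t}=\sqrt{\frac\beta2}\sum_{i\le ns}\ \sum_{j\le nt}\Big(|u_{ij}|^2-\frac1n\Big),\qquad (s,t)\in[0,1]^2 .
\]
For a Haar matrix, Donati-Martin and Rouault \cite{DR} proved that $B^n$ converges to the bivariate Brownian bridge, the centered continuous Gaussian process with covariance $(s\wedge s'-ss')(t\wedge t'-tt')$.

Bouferroum \cite[Theorem 2.1]{Bou}, following the work of Benaych-Georges \cite{BG} on Wigner matrices, considered entries with moments of all orders. His theorem states that the laws of $B^n$ have at most one accumulation point carried by continuous functions, that it is centered Gaussian and depends on the entries only through $\lim\E|v_{11}|^4$, and that it is the bridge exactly when this limit is $4-\beta$. The proof computes all joint moments of the partial traces of the powers of $X$, by classifying graphs attached to pairs of partitions. Since then, central limit theorems for $\Tr f(X)A$, with $f$ analytic and $A$ deterministic, have been obtained for more general covariance models by Hu--Yang--Han \cite{HYH} and Li--Li--Wang \cite{LLW}. See also Nagel \cite{Nag} for invariant ensembles, and Cipolloni--Erd\H os--Schr\"oder \cite{CES} for Wigner matrices.

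In this paper, the Gaussian limit comes from a symmetry. The rows of $V$ are exchangeable, so $s\mapsto B^n_{s,t}$ is essentially the running total of a sample drawn without replacement from the centered diagonal of a spectral projection. Such a total is asymptotically Gaussian once the entries are small and their sum of squares converges. Only a covariance therefore has to be computed. This removes the graph combinatorics, and we need neither the convergence of the largest eigenvalue nor the Haar case to identify the limit. The proof quotes three results: Lindeberg's theorem, the Marchenko--Pastur theorem, and the moment inequality for quadratic forms. It gives the theorem of \cite{Bou} under two restrictions without which that theorem is false: $t\ge t_0$, which is void for $y\le1$, and $\E v_{11}^2\to0$ in the complex case.

The individual tools are known. The sampling lemma is classical (see \cite[\S24]{Bil}), and we prove it by H\'ajek's coupling \cite{Haj}; a similar randomization is applied to Haar matrices in \cite{BDR}. Reaching eigenvectors through functions of $X$ is the idea of \cite{Sil,BG,Bou}. Diagonal entries of such functions are reduced to quadratic forms in \cite{ORS} and, for rough functions of Wigner matrices, in \cite{ES}. The connectedness argument in Lemma \ref{lem:axis} is a rudimentary form of the continuity argument used for local laws \cite{ESY}.

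Section \ref{sec:main} states the result. Section \ref{sec:outline} reduces it to a law of large numbers, which is proved in Section \ref{sec:lln}. Section \ref{sec:ex} shows that the two restrictions are needed.

\section{Main result}\label{sec:main}

For each $n$ the entries of $V$ are i.i.d., with a law that may depend on $n$. We assume that
\begin{equation}\label{H1}
\E v_{11}=0,\qquad \E|v_{11}|^2=1,\qquad \sup_n\E|v_{11}|^k<\infty\quad\text{for all }k,
\end{equation}
and that, for some real $\kappa$,
\begin{equation}\label{H2}
\E|v_{11}|^4\to4-\beta+\kappa,\qquad\text{and}\qquad \E v_{11}^2\to0\ \text{ if }\beta=2 .
\end{equation}
Let $q(t)=\inf\{u\ge0:\mu([0,u])\ge t\}$ be the quantile function of $\mu$, and put
\[
h(t)=\int_0^t(q(r)-1)\,dr,\qquad K(t,t')=t\wedge t'-tt'+\frac{\beta\kappa}{2y}\,h(t)h(t').
\]

\begin{theorem}[Main result]\label{th}
Assume \eqref{H1} and \eqref{H2}, and choose $U$ in any measurable way. The finite-dimensional marginals of $B^n$ on $[0,1]\times(t_0,1]$ converge to those of the centered Gaussian process with covariance
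\begin{equation}\label{cov}
(s\wedge s'-ss')\,K(t,t').
\end{equation}
This is the covariance of the bivariate Brownian bridge if and only if $\lim\E|v_{11}|^4=4-\beta$.

Consequently, every accumulation point of the laws of $B^n$ that is supported by $C([0,1]^2)$, for finite-dimensional or for Skorokhod convergence, is centered Gaussian with covariance \eqref{cov} on $[0,1]\times[t_0,1]$. If $y\le1$, there is exactly one such accumulation point for finite-dimensional convergence, and the whole sequence converges to it.
\end{theorem}

\begin{rem}[Comparison with the original statement]
The statement in \cite{Bou} mentions neither $t_0$ nor $\E v_{11}^2$; see Section \ref{sec:ex}. On the other hand, it does not assert that a limit exists, and it gives no formula for the covariance. As in that statement, tightness in the Skorokhod topology is not claimed.
\end{rem}

\section{Outline of the proof of Theorem \ref{th}}\label{sec:outline}

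We use the following notation.
\begin{itemize}
\item For vectors, $\xi\cdot\xi'=\sum_i\xi_i\xi_i'$ (without conjugation), $\|\xi\|$ is the Euclidean norm, and $\|\xi\|_\infty=\max_i|\xi_i|$.
\item Limits of random variables are in probability unless stated otherwise, and $O_\bbP(1)$ denotes a tight sequence. Constants $C$ do not depend on $n$.
\item For a function $f$, the centered diagonal of $f(X)$ is the vector $\Delta(f)$ with coordinates
\[
\Delta_i(f)=f(X)_{ii}-\frac1n\Tr f(X)=\sum_j\Big(|u_{ij}|^2-\frac1n\Big)f(\lambda_j).
\]
\item For $t\in(t_0,1)$, we set $\ell_t=\lambda_{\lfloor nt\rfloor}$ and $\Delta^t=\Delta(\one_{(-\infty,\ell_t]})$, and $P^t$ is the orthogonal projection onto $\ker(X-\ell_t)$.
\end{itemize}

\subsection{From a central limit theorem to a law of large numbers}

\begin{lemma}[Sampling without replacement]\label{lem:samp}
For each $n$, let $\xi^1,\dots,\xi^d$ be random vectors of $\R^n$, each with coordinate sum zero, whose joint law is invariant under a common permutation of the coordinates. Suppose that $\|\xi^k\|_\infty\to0$ and that $\xi^k\cdot\xi^l$ tends to a constant $\gamma_{kl}$, for all $k,l$. Then, for $s_1,\dots,s_d\in[0,1]$, the vector $(\sum_{i\le ns_k}\xi^k_i)_{k\le d}$ converges in law to the centered Gaussian vector with covariance $(s_k\wedge s_l-s_ks_l)\gamma_{kl}$.
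\end{lemma}

\begin{proof}
Let $\tau_1,\dots,\tau_n$ be i.i.d.\ uniform on $[0,1]$ and independent of $\xi=(\xi^k)_k$. Let $\omega$ be the permutation that sorts them increasingly, and let $N(s)=\#\{i:\tau_i\le s\}$. Then $\omega$ is uniform and independent of $(\xi,N)$, so we may study $\sum_{i\le ns_k}\xi^k_{\omega(i)}$ instead. Given $(\xi,N)$, the variables $\xi^k_{\omega(i)}$, $i\le n$, are centered, with variance $\|\xi^k\|^2/n$ and nonpositive covariances. Replacing the upper limit $\lfloor ns_k\rfloor$ by $N(s_k)$ thus produces an error whose second moment given $\xi$ is at most
\[
n^{-1}\|\xi^k\|^2\;\E\big|N(s_k)-\lfloor ns_k\rfloor\big|\longrightarrow0 .
\]
Now
\[
\Big(\sum_{i\le N(s_k)}\xi^k_{\omega(i)}\Big)_{k\le d}=\sum_{i=1}^n\Big(\xi^k_i\,(\one_{\tau_i\le s_k}-s_k)\Big)_{k\le d}.
\]
Given $\xi$, this is a sum of independent, centered, uniformly small vectors, with total covariance $(s_k\wedge s_l-s_ks_l)\,\xi^k\cdot\xi^l$. By Lindeberg's theorem, its conditional characteristic function converges in probability to the required one. It remains to take expectations.
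\end{proof}

All that we need to know about $X$, apart from its symmetry, is contained in the next statement. It is proved in Section \ref{sec:lln}.

\begin{prop}[Law of large numbers]\label{prop}
Under \eqref{H1} and \eqref{H2}, for $t,t'\in(t_0,1)$,
\[
\Delta^t\cdot\Delta^{t'}\to\frac2\beta K(t,t'),\qquad \|\Delta^t\|_\infty\to0,\qquad \max_iP^t_{ii}=O_\bbP(n^{-3/4}).
\]
\end{prop}

\subsection{Deduction of Theorem \ref{th}}

Permuting the rows of $V$ preserves its law and conjugates $X$ by a permutation matrix. It therefore permutes the coordinates of all the vectors $\Delta^t$ in the same way. By Lemma \ref{lem:samp} and Proposition \ref{prop}, the marginals of $\sqrt{\beta/2}\sum_{i\le ns}\Delta^t_i$ have the announced limit for $t\in(t_0,1)$.

This quantity equals $B^n_{s,t}$ when the eigenvalue $\ell_t$ is simple. In general they differ by $\sqrt{\beta/2}\,\Tr AQ$, where $A=\diag(\alpha_i)$ with $\alpha_i=\one_{i\le ns}-\lfloor ns\rfloor/n$, and $Q$ is the projection onto the span of the columns $j>\lfloor nt\rfloor$ of $U$ with $\lambda_j=\ell_t$. Writing $P=P^t$, we have $Q=PQP$, and the Cauchy--Schwarz inequality gives
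\[
|\Tr AQ|^2\le\Tr P\cdot\Tr(PAPA)=\Tr P\cdot\sum_{i,k}\alpha_i\alpha_k|P_{ik}|^2 .
\]
The event $\Omega=\{\max_iP_{ii}\le n^{-7/10}\}$ has probability tending to one, and $\Tr P\le n^{3/10}$ on it. By symmetry $\E[\one_\Omega|P_{ik}|^2]$ is the same for all $i\ne k$, while $\sum_{i\ne k}\alpha_i\alpha_k=-\sum_i\alpha_i^2\le0$. Hence $\E[\one_\Omega|\Tr AQ|^2]\le n^{3/10}\cdot n\cdot n^{-7/5}\to0$. This proves the convergence, since $B^n_{s,t}$ and $K(t,\cdot)$ vanish for $t\in\{0,1\}$.

The function $h$ is convex, is not identically zero, and vanishes at $0$ and $1$ because $\mu$ has mean one. So $h<0$ on $(0,1)$, and \eqref{cov} is the covariance of the bridge only when $\kappa=0$. A continuous process on $[0,1]\times[t_0,1]$ is determined by its marginals with $t>t_0$, and Skorokhod convergence to a continuous process implies convergence of the marginals. This identifies the accumulation points. Finally, for $y\le1$ the Gaussian limit has a continuous version by Kolmogorov's criterion, as \eqref{cov} is Lipschitz. \qed

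\section{Proof of Proposition \ref{prop}}\label{sec:lln}

We use two standard facts, valid under \eqref{H1}. First, the empirical spectral law of $X$ converges weakly to $\mu$ in probability \cite[Theorem 3.10]{BS}. In particular $\ell_t\to q(t)>0$ for $t\in(t_0,1)$.

Second, let $\bx_i=V^*e_i/\sqrt m$, where $(e_i)$ is the canonical basis; these vectors are i.i.d. For a deterministic $m\times m$ matrix $M$, set $\zeta(M)=\bx_1^*M\bx_1-\frac1m\Tr M$. Then \cite[Lemma B.26]{BS}
\begin{equation}\label{quad}
\|\zeta(M)\|_{L^p}\le \frac{C_p}{m}\,(\Tr MM^*)^{1/2},\qquad p\ge2 .
\end{equation}
Moreover, expanding the product gives
\begin{equation}\label{quadcov}
\begin{split}
m^2\,\E[\zeta(M)\zeta(M')]={}&\Tr MM'+|\E v_{11}^2|^2\Tr M^{\mathsf T}M'\\
&+\big(\E|v_{11}|^4-2-|\E v_{11}^2|^2\big)\sum_kM_{kk}M'_{kk}.
\end{split}
\end{equation}

\subsection{Removing one row}

Let $z\in\C\setminus\R$, $\eta=|\im z|$ and $\ph_z(x)=1/(x-z)$. With $Y=V^*V/m=\sum_i\bx_i\bx_i^*$, define
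\begin{gather*}
G=(X-z)^{-1},\qquad R=(Y-z)^{-1},\qquad R_i=(Y-\bx_i\bx_i^*-z)^{-1},\\
w=1+\tfrac1m\Tr R,\qquad w_i=1+\bx_i^*R_i\bx_i,\qquad \zeta_i=\bx_i^*R_i\bx_i-\tfrac1m\Tr R_i .
\end{gather*}
From $I+zG=VRV^*/m$ and $R=R_i-R_i\bx_i\bx_i^*R_i/w_i$ we get $1+zG_{ii}=\bx_i^*R\bx_i=1-1/w_i$. These numbers add up to $\Tr YR=m+z\Tr R$. Thus
\begin{equation}\label{schur}
G_{ii}=-\frac1{zw_i},\qquad \frac1m\sum_i\frac1{w_i}=\frac nm-1-z(w-1).
\end{equation}
Since $|\im w_i|=\eta\|R_i\bx_i\|^2$, we also have
\begin{equation}\label{rank}
|w_i-w-\zeta_i|=\frac{|\Tr R_i-\Tr R|}m=\frac{|\bx_i^*R_i^2\bx_i|}{m|w_i|}\le\frac1{m\eta}.
\end{equation}
Finally, $\Delta(\ph_z)$ is the orthogonal projection, onto the vectors with zero sum, of the vector
\begin{equation}\label{Psi}
\Psi_i=G_{ii}+\frac1{zw}=-\frac{G_{ii}}{w}\,(w_i-w),\qquad i\le n.
\end{equation}

\subsection{Computation of the covariance}

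Let $\Cov(f,g)=\int fg\,d\mu-\int f\,d\mu\int g\,d\mu$ and, with $x$ standing for the identity function,
\[
\Gamma(f,g)=\frac2\beta\Cov(f,g)+\frac\kappa y\Cov(x,f)\Cov(x,g).
\]
For $t,t'\in(t_0,1)$ we have $\Gamma(\one_{(-\infty,q(t)]},\one_{(-\infty,q(t')]})=\frac2\beta K(t,t')$.

\begin{lemma}[Resolvents]\label{lem:res}
Locally uniformly in $z\in\C\setminus\R$, we have $\|\Delta_i(\ph_z)\|_{L^4}\le Cn^{-1/2}$. For $z,z'\in\C\setminus\R$, we have $\Delta(\ph_z)\cdot\Delta(\ph_{z'})\to\Gamma(\ph_z,\ph_{z'})$ in $L^1$.
\end{lemma}

\begin{proof}
\emph{Linearization.} As $Y\ge0$, we have $|\im(zw)|\ge\eta$, so $|G_{ii}/w|\le|z|/\eta^2$. By \eqref{quad}, $\sqrt n\,\zeta_i$ is bounded in every $L^p$. By \eqref{rank} and \eqref{Psi} so is $\sqrt n\,\Psi_i$, which gives the first claim.

The spectral law of $Y$ tends to $\nu=y\mu+(1-y)\delta_0$. Put $\sigma=\int\ph_z\,d\mu$ and $\rho=\int\ph_z\,d\nu$. Then $w\to1+\rho$, and $G_{11}\to\sigma$ by the first claim. From $\Psi_1\to0$ and the definition of $\nu$ we obtain
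\begin{equation}\label{mp}
z\sigma(1+\rho)=-1,\qquad 1+z\rho=y(1+z\sigma).
\end{equation}
Hence $-G_{11}/w\to z\sigma^2$ boundedly, and
\begin{equation}\label{lin}
\sqrt n\,(\Psi_1-z\sigma^2\zeta_1)\to0\quad\text{in }L^2 .
\end{equation}

\emph{Two rows.} Primes will denote values at $z'$. We claim that, in $L^2$,
\begin{equation}\label{two}
\frac1{\sqrt n}\sum_i\zeta_i\to0,\qquad \sum_i\zeta_i\zeta_i'\to\gamma:=y\Big(\frac2\beta\int\ph_z\ph_{z'}\,d\nu+\kappa\rho\rho'\Big).
\end{equation}
Let $T_i$ be either $\sqrt n\,\zeta_i$ or $n\zeta_i\zeta_i'-\gamma$. These variables are exchangeable and bounded in $L^2$, so it suffices to show that $\E[T_1\overline{T_2}]\to0$.

Let $Y_0=Y-\bx_1\bx_1^*-\bx_2\bx_2^*$ and $M=(Y_0-z)^{-1}$. For $i=1,2$, the matrix $R_i-M$ is independent of $\bx_i$, with rank at most one and norm at most $2/\eta$. By \eqref{quad}, replacing $R_i,R_i'$ by $M,M'$ changes $T_i$ by $O(n^{-1/2})$ in $L^2$. After this replacement, $T_1$ and $T_2$ are i.i.d.\ given $Y_0$, and we only need their conditional mean to tend to zero in $L^2$.

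In the first case this mean is zero. In the second it is bounded and is computed by \eqref{quadcov}. There, $\frac1m\Tr MM'\to\int\ph_z\ph_{z'}\,d\nu$, since $Y-Y_0$ has rank at most two. The term with the transpose duplicates this one if $\beta=1$, and is negligible by \eqref{H2} if $\beta=2$. Lastly, $\frac m{n-2}Y_0$ is itself a sample covariance matrix, of dimension $m$. The first claim of the lemma applied to it gives $\max_k\E|M_{kk}-\rho|\to0$, so $\frac1m\sum_kM_{kk}M'_{kk}\to\rho\rho'$. This proves \eqref{two}.

\emph{Identification.} By \eqref{lin} and \eqref{two},
\[
\Delta(\ph_z)\cdot\Delta(\ph_{z'})=\sum_i\Psi_i\Psi_i'-\frac1n\sum_i\Psi_i\sum_i\Psi_i'\longrightarrow(z\sigma^2)(z'\sigma'^2)\,\gamma\quad\text{in }L^1 .
\]
This limit is $\Gamma(\ph_z,\ph_{z'})$. Indeed $\int\ph_z\ph_{z'}\,d\nu=(\rho-\rho')/(z-z')$, and \eqref{mp} gives
\begin{align*}
\Cov(\ph_z,\ph_{z'})&=\frac{\sigma-\sigma'}{z-z'}-\sigma\sigma'=\sigma\sigma'\,\frac{z\rho-z'\rho'}{z-z'}
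=y\sigma\sigma'\,\frac{z\sigma-z'\sigma'}{z-z'}\\
&=y\,(z\sigma^2)(z'\sigma'^2)\,\frac{\rho-\rho'}{z-z'},\\
\Cov(x,\ph_z)&=1+z\sigma-\sigma=-\sigma(1+z\rho)=-y\sigma(1+z\sigma)=y\,z\sigma^2\rho .
\end{align*}
For $z=z'$ the identity follows by continuity.
\end{proof}

For $u,\delta>0$, consider the smoothed indicator function
\[
f_{u,\delta}(x)=\frac1\pi\im\int_{-1+\ii\delta}^{u+\ii\delta}\ph_z(x)\,dz=\frac1\pi\Big(\arctan\frac{u-x}\delta+\arctan\frac{x+1}\delta\Big).
\]
It is an integral of $\ph_z-\ph_{\bar z}$ over a segment away from $\R$. Integrating Lemma \ref{lem:res}, whose first claim provides the domination, we get
\begin{equation}\label{smooth}
\Delta(f_{u,\delta})\cdot\Delta(f_{u',\delta})\to\Gamma(f_{u,\delta},f_{u',\delta}),\qquad \E\|\Delta(f_{u,\delta})\|_\infty^4\le C/n .
\end{equation}
Since $\mu$ has no atom in $(0,\infty)$, bounded convergence gives, for $t,t'\in(t_0,1)$,
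\begin{equation}\label{gam}
\lim_{\delta\to0}\Gamma(f_{q(t),\delta},f_{q(t'),\delta})=\frac2\beta K(t,t').
\end{equation}

\begin{rem}[Skorokhod accumulation points]
The argument in \cite{Bou} treats accumulation points for the Skorokhod topology. For these, our proof is already complete. Let $F_n$ and $F$ be the distribution functions of the spectral law of $X$ and of $\mu$. For $f=f_{q(t),\delta}$, summation by parts gives
\[
\sqrt{\beta/2}\,\sum_{i\le ns}\Delta_i(f)=-\int_0^\infty f'(u)\,B^n_{s,F_n(u)}\,du .
\]
Suppose that a subsequence of $B^n$ converges in that topology to a continuous process $B$. By Lemma \ref{lem:samp} and \eqref{smooth}, the variables $-\int_0^\infty f'(u)B_{s,F(u)}\,du$ are jointly centered Gaussian, with covariance $\frac\beta2(s\wedge s'-ss')\Gamma(f_{q(t),\delta},f_{q(t'),\delta})$. They tend to $B_{s,t}$ as $\delta\to0$, and \eqref{gam} gives \eqref{cov}. The rest of this section serves to obtain the stronger, finite-dimensional statement.
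\end{rem}

\subsection{Approaching the real axis}

Let $\eta_n=n^{-3/4}$. Fix $L\ge2$ and consider the connected set $D_n=\{z:1/L\le|z|\le L,\ \im z\ge\eta_n\}$.

\begin{lemma}[A uniform bound]\label{lem:axis}
There is $H_n=O_\bbP(1)$ such that, for all $z\in D_n$,
\[
\max_i|G_{ii}(z)|\le H_n,\qquad \|\Delta(\ph_z)\|\le H_n\,\eta^{-7/12}.
\]
\end{lemma}

\begin{proof}
The functions $\psi_i=(w_i-w)/(w+\ii)$ are holomorphic in the upper half-plane, where $\im w>0$. Let $b_i=\frac1m\im\Tr R_i=\frac\eta m\Tr R_iR_i^*$. For $\eta\ge1/m$, \eqref{rank} gives $b_i\le\im w+1\le|w+\ii|^2$, and hence $|\psi_i|\le|\zeta_i|/\sqrt{b_i}+1/(m\eta)$. Applying \eqref{quad} conditionally on $R_i$, we get $\|\psi_i\|_{L^{24}}\le C(n\eta)^{-1/2}$.

Put $S=\frac1n\sum_i|\psi_i|^{24}$, and let $J_n$ be the area integral of $(n\eta)^{12}S$ over $\{|z|\le2L,\ \im z\ge\eta_n/2\}$. Then $\E J_n\le C$. As $S$ is subharmonic, its value at $z\in D_n$ is at most its mean over the disc of radius $\eta/2$ about $z$. So $S(z)\le CJ_nn^{-12}\eta^{-14}$, and throughout $D_n$
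\begin{equation}\label{psi}
\|\psi\|\le\sqrt n\,S^{1/24}\le CJ_n^{1/24}\eta^{-7/12},\qquad \|\psi\|_\infty\le(nS)^{1/24}\le CJ_n^{1/24}n^{-1/48}.
\end{equation}

It remains to keep $w$ away from zero. Fix $c\in(0,\frac12)$ with $c(y+1+2L)<y/2$. By \eqref{psi}, with probability tending to one, every $z\in D_n$ at which $|w|\ge c$ satisfies
\begin{equation}\label{ratio}
|w_i/w-1|\le(1+1/c)|\psi_i|\le\tfrac12\quad\text{for all }i .
\end{equation}
We work on this event. If $|w|=c$ at some point of $D_n$, then $\re(w/w_i)\ge\frac12$ there. Multiplying the second identity of \eqref{schur} by $w$ then gives $\frac n{2m}\le c(\frac nm+1+2L)$, which is false for large $n$. Since $|w(\ii L)|\ge1-1/L>c$, connectedness forces $|w|>c$ on all of $D_n$. So \eqref{ratio} holds on $D_n$, whence $|G_{ii}|=1/|zw_i|\le2L/c$ and, by \eqref{Psi}, $|\Psi_i|\le C|\psi_i|$. We conclude by \eqref{psi} and $\|\Delta(\ph_z)\|\le\|\Psi\|$.
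\end{proof}

\subsection{End of the proof}

Fix $t\in(t_0,1)$, write $\ell=\ell_t$ and $q=q(t)$, and take $L>q+2+1/q$. As $\ell\to q$, all the points $z$ used below lie in $D_n$ with probability tending to one. The last claim of Proposition \ref{prop} follows from $P^t_{ii}\le\eta_n\im G_{ii}(\ell+\ii\eta_n)\le\eta_nH_n$.

We now compare $\Delta^t$ with $\Delta(f_{\ell,\eta_n})$. For $x\ge0$,
\[
|\one_{x\le\ell}-f_{\ell,\eta_n}(x)|\le\eta_n+\min\Big(1,\frac{\eta_n}{|x-\ell|}\Big)\le2\eta_n+\eta_n\int_{\eta_n}^1\one_{|x-\ell|\le\eta}\,\frac{d\eta}{\eta^2},
\]
and $\one_{|x-\ell|\le\eta}\le2\eta\im\ph_{\ell+\ii\eta}(x)$. Integrating against $\sum_j|u_{ij}|^2\delta_{\lambda_j}$ and using $\im G_{ii}\le H_n$, we find
\[
\|\Delta^t-\Delta(f_{\ell,\eta_n})\|\le2\sqrt n\,\eta_n(1+H_n\log n)\to0 .
\]
Next fix $\delta\in(0,1)$. By Cauchy's theorem, $f_{\ell,\eta_n}-f_{q,\delta}$ equals $\frac1\pi\im\int\ph_z\,dz$, taken over the three segments $[-1+\ii\eta_n,-1+\ii\delta]$, $[q+\ii\delta,\ell+\ii\delta]$ and $[\ell+\ii\delta,\ell+\ii\eta_n]$. Lemma \ref{lem:axis} gives
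\[
\|\Delta(f_{\ell,\eta_n})-\Delta(f_{q,\delta})\|\le2H_n\big(\delta^{5/12}+|\ell-q|\,\delta^{-7/12}\big).
\]
Therefore, for every $\varepsilon>0$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\bbP\big(\|\Delta^t-\Delta(f_{q(t),\delta})\|>\varepsilon\big)=0 .
\]
Together with \eqref{smooth} and \eqref{gam}, this proves the first two claims of Proposition \ref{prop}. \qed

\section{Necessity of the two restrictions}\label{sec:ex}

\subsection{The region $t<t_0$}

Let $y>1$ and let the entries be standard Gaussian. Then $U$ can be chosen Haar distributed. (The auxiliary randomness this requires can be read from the digits of $\lambda_n$, which is independent of the eigenspaces.) For this choice, $B^n$ converges in the Skorokhod topology to the bivariate Brownian bridge $B$ \cite[Theorem 1.1]{DR}.

Put $\theta=t_0/3$ and $k=\lfloor n\theta\rfloor$. For large $n$, the first $2k$ columns of $U$ lie in $\ker X$. Exchange the first two blocks of $k$ columns whenever the second block has the larger sum of $|u_{ij}|^2$ over the rows $i\le n/2$. This is another measurable choice of eigenmatrix. By the continuous mapping theorem, its process converges to a continuous process whose value at $(1/2,\theta)$ is
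\[
\max\big(B_{1/2,\theta},\ B_{1/2,2\theta}-B_{1/2,\theta}\big).
\]
This variable has positive mean. Alternating the two choices according to the parity of $n$ gives two distinct continuous accumulation points, one of which is not centered. The proof in \cite{Bou} uses a right inverse of the Marchenko--Pastur distribution function, and no such inverse exists on $(0,t_0)$.

\subsection{The condition $\E v_{11}^2\to0$}

Let $v_{11}=e^{\ii\pi/4}r$, where $r$ takes the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. Then $\beta=2$ and $\E|v_{11}|^4=2=4-\beta$. But $X$ is also the real sample covariance matrix built from $r$, for which $\kappa=-1$. Choose $U$ real. By Theorem \ref{th}, the limit of $B^n$, normalized with $\beta=2$, has covariance
\[
(s\wedge s'-ss')\Big(2(t\wedge t'-tt')-\frac1y\,h(t)h(t')\Big),\qquad t,t'>t_0 .
\]
This is not the covariance of the bridge, because the kernel $t\wedge t'-tt'$ does not have rank one on $(t_0,1)$.

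\end{document}
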